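\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1:}\ }

\begin{document}

\title{Deterministic Truthful Multi-Slot Bandit Mechanisms\\ with Square-Root Regret via Click Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A search engine sells $m$ ad slots to $k$ advertisers over $T$ rounds and must learn the click probability of each agent-slot pair. Deterministic mechanisms that are truthful for every realization of the clicks are known to learn badly. Their welfare regret is of order $T^{2/3}$ with one slot and of order $T$ with two or more, against $\sqrt T$ without incentives. We show that these barriers depend on two side conditions: truthfulness is demanded even when the clicks stop abruptly, and no advertiser may receive money. Our results are as follows.
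(1) For any number of slots and unconstrained click probabilities, there is a deterministic, individually rational mechanism with regret $\tilde O(m^{3/2}\sqrt{kT})$ in which truthful bidding is an \emph{exactly} dominant strategy, realization by realization, outside a set of realizations of inverse polynomial probability. On the remaining realizations it pays an advertiser at most $\tilde O(T^{3/4})$ in total, for fixed $k$ and $m$.
(2) If promised clicks may be delivered after round $T$, which is rarely needed, the same mechanism is truthful on \emph{every} realization in which clicks do not stop forever.
(3) For fixed $m$ and a subsidy of at most $S$ per advertiser, the optimal regret under the guarantee in (1) is $\tilde\Theta(\sqrt{kT}+\min\{k^{1/3}T^{2/3},kT^2/S^2\})$.
(4) Neither relaxation alone improves the exponent $2/3$. For fixed $m\ge2$ and $k\ge3$, sublinear regret is possible if and only if the permitted failure probability is $e^{-o(T)}$.
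\end{abstract}

\section{Introduction}
A search engine that sells clicks lacks two kinds of information. It does not know what a click is worth to each advertiser. It also does not know the probability that a given ad is clicked in a given slot, called the \emph{click-through rate} (CTR). It can ask for the first, and it has to learn the second by displaying ads. A \emph{multi-armed bandit (MAB) mechanism} does both. It collects bids once, fills the slots for $T$ rounds, and charges payments based on what it has seen. Its \emph{regret} is the welfare it loses relative to the best assignment of ads to slots. If incentives are ignored, the optimal regret is of order $\sqrt T$.

The most convincing incentive guarantee holds separately for each realization of the clicks: with the behavior of the users fixed, no advertiser could have done better with another bid. Such a guarantee does not require advertisers to be risk neutral. The known results about it are negative. With one slot, exploration has to be separated from exploitation and the regret is of order $T^{2/3}$ \cite{BSS,DK}. With several slots, a bid cannot even affect which slot an ad receives, and the regret is linear \cite{DGN}. These results suggest that a mechanism with this guarantee cannot let the bids guide its exploration. We show that, after two mild relaxations, it can do so and can learn at the $\sqrt T$ rate.

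\subsection{Related Work}
Babaioff, Sharma, and Slivkins \cite{BSS} characterized the deterministic single-slot mechanisms that are truthful for every realization and \emph{normalized}, meaning that an agent with value zero pays exactly zero. They proved an $\Omega(T^{2/3})$ lower bound on welfare regret, under additional conditions when $k>2$. Devanur and Kakade \cite{DK} proved an $\Omega(T^{2/3})$ bound for revenue, which extends to mechanisms that are truthful with high probability. A version of the latter notion for a mechanism's own coins appears in \cite{APTT}.

Our starting point is the work of Das Sarma, Gujar, and Narahari \cite{DGN} on multiple slots. With normalized payments and unconstrained CTRs, they showed that a displayed agent must keep the same slot at every higher bid, and they argued that this forces linear regret. They considered two ways out. One restricts the realizations by \emph{higher slot click precedence}, and they left its regret open. The other assumes that agents believe they will get the number of clicks predicted by an estimate of the CTRs. There they again derived a separation condition, and they reported experimental regret of order $T^{2/3}$ for separable CTRs. Gatti et al.\ \cite{GLRT} later proved $\tilde O(T^{2/3})$ bounds in separable and cascade models.

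Babaioff, Kleinberg, and Slivkins \cite{BKS} obtained $\tilde O(\sqrt T)$ regret for one slot by randomly resampling the bids. Hu and Simchi-Levi \cite{HS} recently extended this to adversarial clicks, and listed multiple slots as future work. These mechanisms cover every realization, but they are truthful only on average over their own coins and rely on rare, very large rebates. Their guarantee and ours are incomparable.

In related models, Kandasamy et al.\ \cite{KGJS} proved that welfare and VCG prices cannot both be learned at a rate better than $T^{2/3}$. Chen, Feng, and Zhao \cite{CFZ} obtained $\tilde O(\sqrt T)$ regret in procurement by freezing the price estimates. Under a margin condition, a lie gains $\tilde O(T^{3/4})$ in their mechanism, and they proved this tight for frozen payments. We meet the same estimation error, but we place it in a transfer that does not depend on the agent's bid, so that a lie gains nothing.

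\subsection{Our Contributions}
We ask whether a deterministic mechanism can learn at the optimal rate while remaining exactly truthful on individual realizations.

Section~\ref{sec:upper} answers this with the \emph{quota mechanism} (Theorem~\ref{thm:main}). The mechanism promises each selected ad a number of clicks, and withdraws the ad once it has them. Thus the belief assumed in \cite{DGN}, that an agent gets exactly her estimated clicks, becomes true. The mechanism is truthful whenever it can keep its promises, and its regret is $\tilde O(m^{3/2}\sqrt{kT})$. To our knowledge, no regret exponent below $2/3$ was known under such a guarantee, even for one slot. The result extends to bidders with several ads and slot-dependent values.

Section~\ref{sec:lower} shows that both of our relaxations are needed. If truthfulness is required on all realizations, the known barriers survive arbitrary payments, even under click precedence. If rare realizations are excluded, the subsidy determines the regret, and our mechanisms attain the whole trade-off up to logarithmic factors. Table~\ref{tab:results} collects the bounds.

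\begin{table}[htb]
\centering\small
\begin{tabular}{|c|l|c|c|l|}
\hline
Slots & Truthful on & Subsidy & Regret & Source\\
\hline
$1$ & every realization & $0$ & $\tilde\Theta(T^{2/3})$ & \cite{BSS}\\
$\ge2$ & every realization & $0$ & $\Theta(T)$ & \cite{DGN}\\
\hline
$1$ & every realization & any & $\tilde\Omega(T^{2/3})$ & Theorem~\ref{thm:subsidy}\\
$\ge2$ & every realization with precedence & any & $\Theta(T)$ & Theorem~\ref{thm:delta}\\
any & a set of probability $1-\delta$ & $S$ & $\tilde\Theta(\sqrt T+\min\{T^{2/3},T^2/S^2\})$ & Corollary~\ref{cor:tradeoff}\\
any & every live realization, with make-goods & $\tilde O(T^{3/4})$ & $\tilde O(\sqrt T)$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{Results for fixed $k\ge3$ and $m$, and inverse polynomial $\delta$.}
\label{tab:results}
\end{table}

Quotas alone give regret $\tilde O(T^{2/3})$. The difficulty in going further is that efficient exploration depends on the bids, so an agent can influence what is learned. We therefore define the estimates from the \emph{entire} realization, including bits that the mechanism never sees. They are then independent of the bids. Each block of rounds is sold by an affine maximizer over these estimates, with a bonus for displaying one designated pair. The bonuses make the mechanism observe every estimate that a later maximizer will use.

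We combine several known tools: Groves payments for affine maximizers \cite{Groves,Roberts}, successive elimination \cite{EMM}, and the designated sampling rounds and nested confidence intervals of the NewCB rule in \cite{BKS}. Delivering missing units late is the advertising practice of make-goods. The lower bounds use the device of erasing future clicks from \cite{BSS,DGN}, and a two-instance argument of the kind used in \cite{BSS,DK,KGJS}. Section~\ref{sec:con} states the remaining limitations.

\section{System Set up and Notation}
There are $k$ agents and $m\le k$ slots. Let $E$ be the set of agent-slot pairs, and let $d=|E|=km$. Agent $i$ has a private value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$ before the first round. For $e=(i,j)$ we write $b_e=b_i$.

In each round the mechanism displays a matching $D\subseteq E$. Slots may be left empty. A \emph{realization} $\rho$ specifies a bit $\rho_e(t)$ for each pair $e$ and round $t$, which says whether $e$ would be clicked. The mechanism sees only the bits of the displayed pairs. The displays and the observed bits form the \emph{transcript}.

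Agent $i$ receives $C_i(b,\rho)$ clicks in total. She pays $P_i(b,\rho)$, which must be a function of the bids and the transcript. Her utility is $v_iC_i-P_i$. All rules are measurable in the bids, and we omit $\rho$ when it is fixed.

A \emph{click model} draws the vectors $\rho(1),\rho(2),\ldots$ independently from one distribution. Bits within a round may be correlated. The CTRs $\mu_e=\E\rho_e(t)$ are unknown and unconstrained. With $\OPT(b)=\max_D\sum_{e\in D}b_e\mu_e$, the \emph{regret} of a mechanism is
\[
R=\sup\Big(T\cdot\OPT(b)-\E\sum_i b_iC_i(b,\rho)\Big),
\]
where the supremum is over all bids and click models. The \emph{loss} of a round with display $D$ is $\OPT(b)-\sum_{e\in D}b_e\mu_e\ge0$. The expression inside the supremum is the expected sum of the losses. A tilde hides logarithmic factors.

\subsection{Important Notions and Definitions}

\begin{definition}[Sound Realization]
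A mechanism is \emph{dominant strategy incentive compatible (DSIC) on $\rho$} if, for all $i$, $v_i$ and $b$,
\[
v_iC_i(v_i,b_{-i})-P_i(v_i,b_{-i})\ \ge\ v_iC_i(b)-P_i(b).
\]
It is \emph{individually rational on $\rho$} if $P_i(b)\le b_iC_i(b)$ for all $i$ and $b$. For $S\in[0,\infty]$, the realization is \emph{$S$-sound} if both properties hold and $P_i(b)\ge-S$ for all $i$ and $b$. We call $S$ the \emph{subsidy}.
\end{definition}

\begin{definition}[$(\delta,S)$-Truthfulness]
A mechanism is \emph{$(\delta,S)$-truthful} if, under every click model, $\rho$ is $S$-sound with probability at least $1-\delta$.
\end{definition}

A single event has to cover all agents, values and bids. On that event, even an agent who knows all of $\rho$ in advance gains nothing by lying. Some click models have full support, so $\delta=0$ means that every realization is sound. The normalized truthful mechanisms of \cite{BSS,DGN} correspond to $\delta=S=0$.

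\begin{definition}[Higher Slot Click Precedence \cite{DGN}]
A realization satisfies \emph{click precedence} if $\rho_{i1}(t)\ge\rho_{i2}(t)\ge\cdots\ge\rho_{im}(t)$ for all $i$ and $t$.
\end{definition}

In one version of our result, users keep arriving after round $T$, and the mechanism may use extra \emph{make-good} rounds before charging. Clicks in these rounds count toward utilities. Regret still counts only the first $T$ rounds.

\begin{definition}[Live Realization]
An infinite realization is \emph{live} if, for each pair $e$, the sequence $\rho_e(1),\rho_e(2),\ldots$ contains either no ones or infinitely many.
\end{definition}

Liveness requires neither stationarity nor a minimum click rate. It holds with probability one under every click model. Make-goods are allowed only where we say so.

\section{Truthful MAB Mechanisms with Low Regret}
\label{sec:upper}
We estimate the square roots of the CTRs, which lets us treat small and large CTRs together. We need the following standard form of the Chernoff bound.

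\begin{claim}
\label{clm:chernoff}
If $Y$ is binomial with parameters $n$ and $\mu$, and $L>0$, then $|\sqrt{Y/n}-\sqrt\mu|\le\sqrt{L/n}$ with probability at least $1-2e^{-L}$.
\end{claim}
\begin{proof}
Each tail of $Y/n$ beyond a point $p$ has probability at most $e^{-n\,\kl(p,\mu)}$, where $\kl$ is the relative entropy of Bernoulli distributions. Let $\beta=\sqrt{p\mu}+\sqrt{(1-p)(1-\mu)}$. Jensen's inequality gives $\kl(p,\mu)\ge-2\ln\beta\ge2-2\beta\ge(\sqrt p-\sqrt\mu)^2$.
\end{proof}

\subsection{The Quota Mechanism}
The parameters are $\delta\in(0,1)$ and an integer $n_0$ with $1\le n_0\le T/(2k)$. Put
\[
L=\ln(4dT^2/\delta),\qquad n_\ell=4^\ell n_0,\qquad r_\ell=\sqrt{L/n_\ell},\qquad \varepsilon_\ell=18\,m\,r_{\ell-1}.
\]
Let $\Lambda$ be the largest positive integer with $12dn_\Lambda\le T$, or $0$ if there is none. In both cases $48dn_\Lambda>T$.

\subsubsection*{Schedule}
The schedule is fixed in advance.
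\begin{itemize}
\item Phase $0$ has $kn_0$ rounds. The agents rotate cyclically through the slots, so each pair is displayed $n_0$ times.
\item For $1\le\ell\le\Lambda$, phase $\ell$ consists of $d$ \emph{blocks} of $N_\ell=4n_\ell$ rounds each. There is one block $(\ell,e)$ for each pair $e$.
\item Phase $\Lambda+1$ is a single block containing the remaining $N_{\Lambda+1}$ rounds.
\end{itemize}
If $\Lambda\ge1$, phases $0,\ldots,\Lambda$ use at most $(\frac14+\frac{16}3)dn_\Lambda\le T/2$ rounds. If $\Lambda=0$, they use $kn_0\le T/2$ rounds. So $N_{\Lambda+1}\ge T/2$, and $N_\ell\ge n_{\ell-1}$ for all $1\le\ell\le\Lambda+1$.

\subsubsection*{Estimates and Quotas}
The following quantities are functions of $\rho$ alone. They are defined whether or not the mechanism observes the bits involved.

Let $Y_0(e)$ be the number of clicks of $e$ in phase $0$, and let
\[
a_0(e)=\sqrt{Y_0(e)/n_0}-2r_0,\qquad F=\{e\in E: a_0(e)\ge4r_0\}.
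\]
Only pairs in $F$ are used after phase $0$. For $e\in F$ and $1\le\ell\le\Lambda+1$, the \emph{quota} and the \emph{promised rate} are
\[
Q_\ell(e)=\lceil N_\ell\,a_{\ell-1}(e)^2\rceil,\qquad q_\ell(e)=Q_\ell(e)/N_\ell .
\]
For $1\le\ell\le\Lambda$, let $Y_\ell(e)$ be the sum of $\rho_e(t)$ over the first $n_\ell$ rounds of block $(\ell,e)$. Define $a_\ell(e)$ as the point of the interval $[a_{\ell-1}(e),\,a_{\ell-1}(e)+3r_{\ell-1}]$ nearest to
\[
z_\ell(e)=\sqrt{\min\{Y_\ell(e),Q_\ell(e)\}/n_\ell}-2r_\ell .
\]

On every realization, and for every pair in $F$, we have $4r_0\le a_0\le a_1\le\cdots\le a_\Lambda\le1$ and $a_\ell^2-a_{\ell-1}^2\le6r_{\ell-1}$. Since $1/N_\ell\le r_{\ell-1}$, we also have $a_{\ell-1}^2\le q_\ell\le a_{\ell-1}^2+r_{\ell-1}$. Therefore
\begin{align}
-r_{\ell-1}&\le q_{\ell+1}(e)-q_\ell(e)\le7r_{\ell-1} &&(1\le\ell\le\Lambda),\label{eq:drift}\\
0&\le q_\ell(e)-a_0(e)^2\le13r_0 &&(1\le\ell\le\Lambda+1).\label{eq:total}
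\end{align}

\subsubsection*{Allocation Rule}
For a matching $D\subseteq F$, let $w_\ell(D)=\sum_{e\in D}b_eq_\ell(e)$. Its \emph{score} in a block $B$ is
\[
\sigma_B(D;b)=
\begin{cases}
w_\ell(D)+\varepsilon_\ell\,\mathbf 1\{e\in D\}&\text{if }B=(\ell,e),\\
w_{\Lambda+1}(D)&\text{if $B$ is the last block.}
\end{cases}
\]
The mechanism keeps a set $F_\ell$ of active pairs, starting from $F_1=F$. In each block $B$ of phase $\ell$ it proceeds as follows.
\begin{enumerate}
\item Choose a matching $D_B\subseteq F_\ell$ of maximum score, breaking ties by any fixed rule.
\item Promise $Q_\ell(f)$ clicks to each $f\in D_B$. Display $f$ from the start of the block until it has received that many clicks in the block, or until the block ends.
\end{enumerate}
After phase $\ell\le\Lambda$, a pair stays active if it was chosen in its own block:
\[
F_{\ell+1}=\{e\in F_\ell: e\in D_{(\ell,e)}\}.
\]

This rule uses only observed bits. Indeed, if $e\in F_{\ell+1}$, then $\min\{Y_\ell(e),Q_\ell(e)\}$ is the number of clicks that $e$ actually received in the first $n_\ell$ rounds of its block. By induction, the mechanism knows $a_\ell(e)$ and $Q_{\ell+1}(e)$.

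The next claim is the key to truthfulness. Although the active sets depend on the bids, the mechanism always optimizes over a range that does not.

\begin{claim}
\label{clm:range}
For every realization, bid vector $b$ and block $B$, the matching $D_B$ maximizes $\sigma_B(\cdot\,;b)$ among all matchings contained in $F$.
\end{claim}
\begin{proof}
For a matching $D\subseteq F$, let $\Delta_\ell(D)=\max_{D'\subseteq F}w_\ell(D')-w_\ell(D)$, where the maximum is over matchings. We show by induction on $\ell$ that
\begin{equation}
\Delta_\ell(D)\le\varepsilon_\ell\quad\Longrightarrow\quad D\subseteq F_\ell .\label{eq:active}
\end{equation}
This is trivial for $\ell=1$. Assume it for some $\ell\le\Lambda$, and let $\Delta_{\ell+1}(D)\le\varepsilon_{\ell+1}=9mr_{\ell-1}$. A matching has at most $m$ pairs and bids lie in $[0,1]$, so \eqref{eq:drift} gives
\[
\Delta_\ell(D)\le\Delta_{\ell+1}(D)+8mr_{\ell-1}\le17mr_{\ell-1}<\varepsilon_\ell .
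\]
Hence $D\subseteq F_\ell$, and $D$ was available in every block of phase $\ell$.

Take any $e\in D$. The score of $D$ in block $(\ell,e)$ is $w_\ell(D)+\varepsilon_\ell>\max_{D'\subseteq F}w_\ell(D')$. This exceeds the score of every matching that omits $e$. So the chosen matching contains $e$, and $e\in F_{\ell+1}$. This proves \eqref{eq:active}.

Finally, let $B$ be a block of phase $\ell$. Its bonus lies in $[0,\varepsilon_\ell]$, so a maximizer of $\sigma_B$ over all matchings in $F$ has $\Delta_\ell\le\varepsilon_\ell$. By \eqref{eq:active} it lies in $F_\ell$, and $D_B$ has the same score.
\end{proof}

\subsubsection*{Payment Rule}
Write $|B|$ for the length of block $B$, and define
\[
\Phi(b)=\sum_{e\in E}b_eY_0(e)+\sum_B|B|\max_{D\subseteq F}\sigma_B(D;b).
\]
By Claim~\ref{clm:range}, each maximum equals $\sigma_B(D_B;b)$. So the mechanism knows $\Phi(b)$ at the submitted bids, although it generally cannot evaluate $\Phi$ at other bids.

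For agent $i$, let $b^0=(0,b_{-i})$. The following estimate of $\Phi(b^0)$ uses only phase $0$:
\[
H_i(b_{-i})=\sum_{e\in E}b^0_eY_0(e)+(T-kn_0)\max_{D\subseteq F}\sum_{e\in D}b^0_e\,a_0(e)^2 .
\]
Agent $i$ pays
\begin{equation}
P_i(b)=b_iC_i(b)-\Phi(b)+H_i(b_{-i}).\label{eq:pay}
\end{equation}
In all, the mechanism solves $O(km\log T)$ maximum weight matching problems.

In the version \emph{with make-goods}, the pairs that are still owed clicks after round $T$ are displayed one at a time until each has received exactly what it was promised. The payments \eqref{eq:pay} are then charged.

\subsection{Unknown and Unconstrained CTRs}

\begin{theorem}
\label{thm:main}
Let
\[
S=31\,mT\sqrt{L/n_0},\qquad \bar R=kmn_0+49\,mTL/n_0+160\,m\sqrt{kmTL}.
\]
\begin{enumerate}
\item[(a)] The quota mechanism is $(\delta,S)$-truthful, and it is individually rational on every realization.
\item[(b)] Its regret is at most $\bar R$.
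\item[(c)] With make-goods, it terminates on every live realization, and every live realization is $S$-sound. Under any click model, with probability at least $1-\delta$ it uses no extra round, whatever the bids. The expected number of extra rounds is at most $kmT^2\sqrt\delta$.
\end{enumerate}
In particular, if $T\ge16kmL$, the choice $n_0=\lceil\sqrt{mTL/k}\,\rceil$ gives
\[
R=O\big(m^{3/2}\sqrt{kTL}\big)\qquad\text{and}\qquad S\le31\,(mT)^{3/4}(kL)^{1/4}.
\]
\end{theorem}

\begin{proof}
Step 1 shows that a realization is sound whenever the promises are kept. Step 2 shows that they are kept with high probability. Step 3 bounds the regret, and Step 4 treats make-goods.

\step{1} Fix any realization. Let $G_i(b)$ be the number of clicks that agent $i$ receives in phase $0$ plus the number promised to her in all blocks. The set $F$, the promised rates and the bonuses do not depend on the bids. By Claim~\ref{clm:range}, the matchings $D_B$ chosen at $b$ attain the maxima in $\Phi(b)$. They are also candidates for the maxima in $\Phi(v,b_{-i})$. Hence
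\begin{equation}
\Phi(v,b_{-i})\ \ge\ \Phi(b)+(v-b_i)\,G_i(b)\qquad\text{for all }v\in[0,1].\label{eq:subgrad}
\end{equation}
The blocks have total length $T-kn_0$, and every bonus is at most $18mr_0$. So \eqref{eq:total} gives
\begin{equation}
H_i(b_{-i})\ \le\ \Phi(0,b_{-i})\ \le\ H_i(b_{-i})+(13+18)\,mTr_0\ =\ H_i(b_{-i})+S.\label{eq:pivot}
\end{equation}
As $\Phi$ is nondecreasing in $b_i$, we have $b_iC_i-P_i=\Phi(b)-H_i\ge0$. This is individual rationality.

Now suppose that $C_i(b)=G_i(b)$ for all $i$ and $b$. By \eqref{eq:pay} and \eqref{eq:subgrad}, an agent with value $v_i$ who bids $b_i$ has utility
\[
(v_i-b_i)G_i(b)+\Phi(b)-H_i(b_{-i})\ \le\ \Phi(v_i,b_{-i})-H_i(b_{-i}).
\]
The right side is her utility from bidding $v_i$, so the mechanism is DSIC on this realization. Taking $v=0$ in \eqref{eq:subgrad} and using \eqref{eq:pivot} gives $P_i\ge H_i-\Phi(0,b_{-i})\ge-S$. Thus the realization is $S$-sound.

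\step{2} Fix a click model. The \emph{windows} of a pair $e$ are the following sets of rounds: its $n_0$ rounds in phase $0$, the first $n_\ell$ rounds of each block $(\ell,e)$, and every whole block of the schedule. They are fixed in advance, and there are $2+(d+1)\Lambda\le2T$ of them.

Call $\rho$ \emph{regular} if, for every pair $e$ and every window of $e$, the sum of $\rho_e(t)$ over the window satisfies the inequality of Claim~\ref{clm:chernoff}. This event does not involve the bids. It fails with probability at most $4dTe^{-L}=\delta/T$.

Let $\rho$ be regular, fix $e$, and write $s=\sqrt{\mu_e}$. Then $s-3r_0\le a_0(e)\le s-r_0$. If $e\notin F$, it follows that $s<7r_0$, so
\begin{equation}
\mu_e\le49L/n_0\qquad(e\notin F).\label{eq:dropped}
\end{equation}
If $e\in F$, we claim that
\begin{equation}
s-3r_\ell\le a_\ell(e)\le s-r_\ell\qquad(0\le\ell\le\Lambda).\label{eq:accurate}
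\end{equation}
Assume this for $\ell-1$. Then $s+r_\ell\le a_{\ell-1}+4r_0\le2a_{\ell-1}$, and so
\[
Y_\ell\le n_\ell(s+r_\ell)^2\le4n_\ell a_{\ell-1}^2\le Q_\ell .
\]
The quota therefore does not truncate the sample, and $s-3r_\ell\le z_\ell\le s-r_\ell$. Since $z_\ell\le s\le a_{\ell-1}+3r_{\ell-1}$, we have $a_\ell=\max\{z_\ell,a_{\ell-1}\}$. This gives \eqref{eq:accurate}.

Now take any block of phase $\ell$, and let $Y$ be the sum of $\rho_e(t)$ over it. Regularity, $N_\ell\ge n_{\ell-1}$ and \eqref{eq:accurate} give
\[
\sqrt{Y/N_\ell}\ \ge\ s-r_{\ell-1}\ \ge\ a_{\ell-1}(e)>0.
\]
As $Y$ is an integer, $Y\ge Q_\ell(e)$. So on a regular realization every promise is met exactly within its own block, for every bid vector. With Step 1, this proves (a).

\step{3} Let $\rho$ be regular, and let $D^*$ attain $\OPT(b)$. By \eqref{eq:accurate}, $q_\ell(e)\ge a_{\ell-1}(e)^2\ge\mu_e-6r_{\ell-1}$ for $e\in F$. With \eqref{eq:dropped}, this gives
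\[
w_\ell(D^*\cap F)\ \ge\ \OPT(b)-49mL/n_0-6mr_{\ell-1}.
\]
The realized welfare of a block $B$ in phase $\ell$ is exactly $N_\ell w_\ell(D_B)$. By Claim~\ref{clm:range}, $w_\ell(D_B)\ge w_\ell(D^*\cap F)-\varepsilon_\ell$, and the term $\varepsilon_\ell$ is absent in the last block. Hence the total welfare falls short of $T\cdot\OPT(b)$ by at most
\begin{equation}
kmn_0+\frac{49mTL}{n_0}+\sum_{\ell=1}^{\Lambda}4dn_\ell\cdot24mr_{\ell-1}+6mTr_\Lambda .\label{eq:regret}
\end{equation}
The sum is empty if $\Lambda=0$. Otherwise $n_\Lambda\le T/(12d)$, and the sum equals
\[
192\,dm\sum_{\ell=1}^\Lambda\sqrt{Ln_\ell}\ \le\ 384\,dm\sqrt{Ln_\Lambda}\ \le\ 111\,m\sqrt{dTL}.
\]
The last term of \eqref{eq:regret} is at most $42m\sqrt{dTL}$, because $n_\Lambda>T/(48d)$. Irregular realizations add at most $mT\cdot\delta/T\le m$ to the regret. This proves (b).

\step{4} Promises are made only to pairs in $F$, and such a pair has $Y_0(e)\ge36L\ge2$. On a live realization it is therefore clicked infinitely often. So the make-good rounds end, with $C_i(b)=G_i(b)$ for all $i$ and $b$, and Step 1 applies. By Step 2, no extra round is needed on a regular realization.

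Pair $e$ is owed clicks after round $T$ only if $\rho$ is irregular and $Y_0(e)\ge2$. This has probability at most $\min\{\delta,(T\mu_e)^2\}\le T\mu_e\sqrt\delta$. The debt is at most $T$ clicks, which take at most $T/\mu_e$ rounds in expectation to deliver. Summing over the pairs with $\mu_e>0$ proves (c).
\end{proof}

\subsubsection*{Implications for Payments and Revenue}
Truthfulness forces an agent's utility at bid $b_i$ to exceed her utility at bid $0$ by $\int_0^{b_i}C_i(x,b_{-i})\,dx$. A normalized mechanism must therefore compute this integral from one transcript, which is the obstacle found in \cite{BSS,DGN}. In the quota mechanism the integral equals $\Phi(b)-\Phi(0,b_{-i})$. The run at $b$ knows the first term, the run at $(0,b_{-i})$ knows the second, and no run needs to know both. The subsidy covers the error in replacing the second term by $H_i$. Adding $S$ to every payment would turn it into an entry fee, at the cost of individual rationality.

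The mechanism keeps almost all of the VCG revenue. On a regular realization, $\Phi(b)$ is at least the welfare, and $q_\ell(e)\le\mu_e+r_{\ell-1}$. The sums in Step 3 then give $|\Phi(b)-T\cdot\OPT(b)|\le\bar R$ for every $b$. By \eqref{eq:pivot}, each agent's utility exceeds her VCG utility $T(\OPT(b)-\OPT(0,b_{-i}))$ by at most $2\bar R+S$. Revenue is welfare minus the utilities. So it is at least the VCG revenue with known CTRs minus $(2k+1)\bar R+kS$.

\subsection{When No Subsidy is Allowed}
Without a subsidy, quotas still give the $T^{2/3}$ rate that \cite{DGN} observed for separable CTRs. Separability is not needed.

\begin{proposition}
\label{prop:normalized}
For every $\delta\in(0,1)$ there is a deterministic $(\delta,0)$-truthful mechanism with regret $O(m(kL)^{1/3}T^{2/3})$. With make-goods, every live realization is $0$-sound for it.
\end{proposition}
\begin{proof}
If $T<64kL$, display nothing and charge nothing. Otherwise take $n_0=\lceil(T/k)^{2/3}L^{1/3}\rceil\le T/(2k)$, and run the quota mechanism with $\Lambda$ set to $0$. The whole function $\Phi$ is then known after phase $0$, so we can use $H_i=\Phi(0,b_{-i})$. Now \eqref{eq:pivot} holds with $S=0$, and Steps 1, 2 and 4 apply as before. By \eqref{eq:regret}, the regret is at most $kmn_0+49mTL/n_0+6mT\sqrt{L/n_0}+m$, which has the stated order.
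\end{proof}

\subsection{When Values Depend on the Ad and the Slot}
When bidders own several ads, truthfulness on every realization faces a strong impossibility result, even for randomized mechanisms \cite{BKS13}. Our construction is unaffected.

\begin{proposition}
Suppose that each bidder owns some of the $k$ ads, and has a separate private value $v_e\in[0,1]$ for a click on each of her ad-slot pairs. Then Theorem~\ref{thm:main} and Proposition~\ref{prop:normalized} hold with the same bounds.
\end{proposition}
\begin{proof}
Replace $b_iC_i$ by the sum of $b_eC_e$ over the bidder's pairs, where $C_e$ counts the clicks of $e$. Let $b^0$ set all her bids to zero. The allocation rule, Claim~\ref{clm:range} and Steps 2--4 use the bids only through the numbers $b_e\in[0,1]$. Define $G_e$ for a pair as $G_i$ was defined for an agent. The argument for \eqref{eq:subgrad} gives $\Phi(b')\ge\Phi(b)+\sum_e(b'_e-b_e)G_e(b)$ for all $b,b'\in[0,1]^E$. The rest of Step 1 follows from this inequality as before.
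\end{proof}

\section{Lower Bounds on Regret}
\label{sec:lower}
In this section there are no make-goods. The bounds also hold for randomized mechanisms, if the random seed is treated as part of the realization and of the transcript.

We fix $b_{-1}$, write $x$ for the bid of agent $1$, and let $u(x)=xC_1(x)-P_1(x)$. This quantity is determined by the transcript at bid $x$. If the mechanism is DSIC on $\rho$, then $u$ is convex and Lipschitz, with subgradient $C_1(x)$ at $x$. This gives the usual identity \cite{Myerson,AT}:
\begin{equation}
u(1;\rho)-u(0;\rho)=\int_0^1C_1(x;\rho)\,dx .\label{eq:envelope}
\end{equation}

\subsection{Higher Slot Click Precedence}
We first show that some realizations must be excluded, and that click precedence does not exclude enough of them.

\begin{theorem}
\label{thm:delta}
Let $m\ge2$ and $k\ge3$. There is a click model satisfying click precedence with the following property. Every mechanism that is DSIC with probability at least $1-\delta$ under this model has regret
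\[
R\ \ge\ \tfrac1{96}\min\Big\{T,\ \Big\lfloor\log_3\tfrac1{4\delta}\Big\rfloor\Big\},
\]
whatever its payments. For $\delta=0$ the bound is $T/96$.
\end{theorem}
\begin{proof}
\step{1} For $i=1,2,3$, independently, let $(\rho_{i1}(t),\rho_{i2}(t))$ be uniform on $\{(0,0),(1,0),(1,1)\}$. All other bits are zero. The CTRs in the first two slots are $2/3$ and $1/3$. Set $b_2=3/4$ and $b_3=1/4$, and let any further agents bid $0$.

Let $f$ be the pair consisting of agent $1$ and slot $2$. The best display containing $f$ is worth $1/2+x/3$. The best display without $f$ is worth $\max\{7/12,\ 1/4+2x/3\}$. So displaying $f$ loses at least $1/12$ at $x=0$ and at $x=1$. Omitting $f$ loses at least $1/24$ at every $x\in[3/8,5/8]$.

\step{2} Let $\tau$ be the minimum in the statement, and let $t$ be one of the last $\tau$ rounds. Condition on everything except the bits of agent $1$ in rounds $t,\ldots,T$. Consider the two completions $\rho'$ and $\rho''$ in which her bits in round $t$ are $(1,0)$ and $(1,1)$ respectively, and her later bits are zero. Each has conditional probability $3^{-(T-t+1)}\ge4\delta$. Hence, with probability at least $3/4$, the mechanism is DSIC on both.

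Suppose that it is. At each bid, the display in round $t$ is the same for all completions. If $f$ is displayed in round $t$ neither at $x=0$ nor at $x=1$, those two runs cannot distinguish $\rho'$ from $\rho''$. Then \eqref{eq:envelope} gives
\[
\int_0^1\big(C_1(x;\rho'')-C_1(x;\rho')\big)\,dx=0.
\]
The integrand is the indicator that $f$ is displayed in round $t$ at bid $x$. So in this case $f$ is omitted at almost every bid. In every case, the loss $\lambda_t(x)$ of round $t$ satisfies
\[
\lambda_t(0)+\lambda_t(1)+4\int_{3/8}^{5/8}\lambda_t(x)\,dx\ \ge\ \frac1{24}.
\]
Taking expectations and summing over the last $\tau$ rounds gives $3R\ge\frac34\cdot\frac\tau{24}$.
\end{proof}

Combining this theorem with Proposition~\ref{prop:normalized} gives a threshold. For fixed $m\ge2$ and $k\ge3$, and any $S$, a $(\delta,S)$-truthful mechanism with regret $o(T)$ exists if and only if $\ln(1/\delta)=o(T)$.

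\subsection{The Trade-off between Subsidy and Regret}

\begin{theorem}
\label{thm:subsidy}
There is an absolute constant $c>0$ such that the following hold for $2\le k\le T$ and any number of slots.
\begin{enumerate}
\item[(a)] If $\delta\le1/8$, every $(\delta,S)$-truthful mechanism has
\[
R\ \ge\ c\Big(\sqrt{kT}+\min\big\{k^{1/3}(T/\ln T)^{2/3},\ kT^2/S^2\big\}\Big).
\]
\item[(b)] Every mechanism that is DSIC on all realizations has $R\ge c\,k^{1/3}(T/\ln T)^{2/3}$, whatever its payments.
\end{enumerate}
\end{theorem}
\begin{proof}
We use click models with independent bits in which only slot $1$ is ever clicked. With all bids equal to $1$, these are ordinary $k$-armed Bernoulli bandits. For $2\le k\le T$, every algorithm has worst-case regret at least $\sqrt{kT}/20$ on them \cite[proof of Theorem 5.1]{ACFS}. We may therefore replace $R$ by $20R$, and assume that $R$ is an upper bound on the regret with $R\ge\sqrt{kT}$.

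Steps 1 and 2 show that the transcript at bid $1$ reveals the best rival's CTR quite accurately. Step 3 limits this accuracy.

\step{1} All rivals of agent $1$ bid $1/2$. Agent $1$ has CTR $1/2$, and $\theta\in[1/2,5/8]$ denotes the largest CTR of a rival. Let $A_t(x)$ indicate that agent $1$ holds slot $1$ in round $t$ when she bids $x$. Put $A(x)=\sum_tA_t(x)$ and $J=\int_0^1A(x)\,dx$.

A round with $A_t(x)\ne\mathbf 1\{x>\theta\}$ loses at least $|x-\theta|/2$. Hence
\[
\E\big|A(x)-T\,\mathbf 1\{x>\theta\}\big|\le\min\{T,\ 2R/|x-\theta|\}.
\]
In particular $\E A(0)\le4R$. Integrating separately over $|x-\theta|\le1/T$ and its complement gives
\begin{equation}
\E\big|J-T(1-\theta)\big|\le2+4R\ln T.\label{eq:J}
\end{equation}

\step{2} Put $S'=S$ in case (a) and $S'=0$ in case (b). We construct a function $Z$ of the transcript at $x=1$ such that, with probability at least $7/8$,
\begin{equation}
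|Z-J|\le2S'+W,\label{eq:Z}
\end{equation}
where $W\ge0$ is a random variable with $\E W\le4R$.

\smallskip\noindent\underline{Case (a).} Take $Z=2u(1)$ and $W=\int_0^1|2C_1(x)-A(x)|\,dx$. On an $S$-sound realization, $0\le u(0)\le S$, so \eqref{eq:envelope} gives \eqref{eq:Z}. Moreover, $2C_1(x)-A(x)=\sum_tA_t(x)(2\rho_{11}(t)-1)$ is a sum of $T$ martingale differences bounded by $1$. Thus $\E W\le\sqrt T\le R$.

\smallskip\noindent\underline{Case (b).} For $y\in\{0,1\}$, let $\rho^{t,y}$ agree with $\rho$ before round $t$. From round $t$ on, all its bits are zero except that $\rho^{t,y}_{11}(t)=y$. Define
\[
Z_t=u(1;\rho^{t,1})-u(1;\rho^{t,0}).
\]
Both runs can be simulated from the first $t-1$ rounds of the transcript at $x=1$, so $Z_t$ is a function of that transcript.

We have $C_1(x;\rho^{t,1})-C_1(x;\rho^{t,0})=A_t(x)$. If $A_t(0)=0$, the run at bid $0$ cannot distinguish the two realizations, and \eqref{eq:envelope} gives $Z_t=\int_0^1A_t(x)\,dx$. Let $Z$ be the sum of the $Z_t$ after clipping each to $[0,1]$. Then $|Z-J|\le A(0)$, so \eqref{eq:Z} holds with $W=A(0)$.

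\smallskip
Let $V=2+4R\ln T+4R$. In both cases, \eqref{eq:J}, \eqref{eq:Z} and Markov's inequality give
\begin{equation}
\Pr\big(|Z-T(1-\theta)|\le2S'+8V\big)\ge3/4.\label{eq:estimate}
\end{equation}

\step{3} In the first model, every agent has CTR $1/2$ in slot $1$. At $x=1$, giving that slot to a rival loses $1/4$. So some rival holds it at most $4R/(k-1)\le8R/k$ times in expectation. In the second model, raise her CTR to $1/2+\eta$, where $\eta=\frac18\sqrt{k/R}\le\frac18$.

We have $\kl(\frac12,\frac12+\eta)=-\frac12\ln(1-4\eta^2)\le3\eta^2$. By the chain rule, the relative entropy between the two laws of the transcript at $x=1$ is at most $(8R/k)\cdot3\eta^2=3/8$. By Pinsker's inequality, their total variation distance is less than $1/2$.

The two intervals for $Z$ in \eqref{eq:estimate}, with $\theta=1/2$ and $\theta=1/2+\eta$, must therefore intersect. Hence
\[
\tfrac18\,T\sqrt{k/R}\ =\ \eta T\ \le\ 4S'+16V\ =\ O(S'+R\ln T).
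\]
So either $R=\Omega(k^{1/3}(T/\ln T)^{2/3})$, or $S'>0$ and $R=\Omega(kT^2/S'^2)$. Together with $R\ge\sqrt{kT}$, this proves both parts.
\end{proof}

\begin{corollary}
\label{cor:tradeoff}
Fix $m\ge1$ and $\gamma>0$. Let $\max\{2,m\}\le k\le T$, $T^{-\gamma}\le\delta\le1/8$ and $S\in[0,\infty]$. The optimal regret of $(\delta,S)$-truthful mechanisms is
\[
\tilde\Theta\Big(\sqrt{kT}+\min\big\{k^{1/3}T^{2/3},\ kT^2/S^2\big\}\Big),
\]
and deterministic mechanisms attain it.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:subsidy}(a). For the upper bound, note that $L=O(\log T)$. Proposition~\ref{prop:normalized} gives $\tilde O(k^{1/3}T^{2/3})$ for every $S$. For $S>0$, let
\[
n_0=\Big\lceil\max\big\{\sqrt{mTL/k},\ (31mT/S)^2L\big\}\Big\rceil .
\]
If $n_0\le T/(2k)$, Theorem~\ref{thm:main} gives subsidy at most $S$ and regret $\tilde O(\sqrt{kT}+kT^2/S^2)$. Otherwise, displaying nothing and charging nothing has regret at most $mT<2kmn_0$, which obeys the same bound.
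\end{proof}

\section{Conclusion}
\label{sec:con}
A deterministic pay-per-click mechanism can let the bids guide its exploration, reach $\tilde O(\sqrt T)$ regret with any number of slots, and remain exactly truthful on individual realizations. It needs enough clicks to keep its promises and a subsidy of $\tilde\Theta(T^{3/4})$ per agent, which vanishes per round. The lower bounds show that neither the exclusion of some realizations nor the subsidy can be dropped.

Three gaps remain. First, our regret is a factor $\sqrt m$ above the $O(m\sqrt{kT\log T})$ bound known without incentives \cite{KWAS}. Second, for very small $\delta$ our bounds grow as $\ln(1/\delta)$ and $\sqrt{T\ln(1/\delta)}$, and we do not know which is correct. Third, although truthfulness with make-goods does not rely on a click model, our bound on the number of make-goods does. If the CTRs fall during the auction, the mechanism may owe a linear number of clicks at the end. It is open whether a universally truthful mechanism with the same regret can keep this debt at $\tilde O(\sqrt T)$ on every realization.

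\end{document}
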